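# Matching the Best $k$ Leaders at Every Time Horizon: Tight Bounds for Undirected Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a leader-follower multi-agent system, the leaders that minimize the convergence error at one time can be a poor choice at another. We ask how many fixed leaders are needed to do as well, at every time, as the best $k$ leaders for that time. Error is measured by the $l^p$ convergence error bound of Clark, Alomair, Bushnell and Poovendran, with $1\le p<\infty$ fixed. For static, connected, undirected weighted networks with $n$ agents and $2\le k<n$, we prove that the worst-case answer is $\Theta(\sqrt{nk})$ for $p\le2$ and $\Theta(k(n/k)^{p/(p+2)})$ for $p\ge2$. Directed networks can require $\Omega(n)$ leaders even for $k=2$. The upper bound is an existence result, and we give efficient algorithms for undirected networks when errors below a floor are disregarded. If the floor is inverse-polynomial in $n$ and the edge weights have polynomially bounded ratio, a greedy algorithm needs only $O(k\log^2 n)$ leaders.

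## I. Introduction

In a leader-follower multi-agent system, the leaders hold their states fixed while each follower averages the states of its neighbors. The followers approach the convex hull of the leader states, and their distance from it at time $t$ is the convergence error. Clark, Alomair, Bushnell and Poovendran [1] bounded this error in terms of a function $\hat f_t(S)$ of the leader set $S$. They proved that $\hat f_t$ is supermodular and derived greedy selection algorithms.

These algorithms take the horizon $t$ as input. The authors of [1] suggest calibrating $t$ on a random leader set, or integrating the error over time. Neither choice guarantees a good set for the particular moment at which the agent states are used, and that moment is often unknown when the leaders are selected.

In this paper, we ask whether extra leaders can make the choice of horizon unnecessary. We call a leader set *$k$-universal* if, at every time, its error bound is at most that of every set of $k$ leaders. No approximation factor is allowed, and the competing set may depend on the time. For static connected networks and fixed $p$, our contributions are as follows.

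- Every undirected network has a $k$-universal set of size $O(k(n/k)^\gamma)$, where $\gamma=\max\{1/2,\ p/(p+2)\}$.
- This order is optimal for all $2\le k<n$ when the edge weights are unrestricted. In directed networks, $(n-1)/3$ leaders can be needed even to stay within a given constant factor of the best two.
- In undirected networks, if errors below $n^{-O(1)}$ are disregarded, then $O(\sqrt{nk}+k\log n\log\log n)$ leaders suffice for every $p$ and can be selected efficiently. The term $\sqrt{nk}$ is necessary for $k\ge2$.
- If, in addition, the edge weights have polynomially bounded ratio, as in unweighted graphs, then a greedy algorithm needs only $O(k\log^2n)$ leaders.

Section II reviews related work, and Section III gives the model and preliminaries. Section IV determines the size of universal sets. Section V presents the efficient algorithms, and Section VI concludes.

## II. Related Work

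We first review leader selection for a single objective, then selection for several objectives, and finally the techniques that we borrow.

The closest work is [1], whose objective and supermodularity theorem we use. Its guarantees rest on the classical greedy analysis [2] and apply to one horizon at a time. Related random walk objectives also fix a single criterion, such as a walk length [3], the mean hitting time [4], or a discount factor [5]. Maximizing the asymptotic convergence rate is NP-hard [6], and it was observed in [7] that the best leaders for this rate can differ from the best leaders for coherence.

Robust submodular optimization [8], [9] uses extra elements to serve several objectives at once. Its benchmark is the best *single* set of size $k$ for the whole family. Our benchmark is the separate optimum of each of a continuum of objectives, so even the existence of a small solution is in question. We are not aware of earlier bounds on the size of universal leader sets.

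Our construction uses two familiar rules: adding elements whose marginal gain exceeds a threshold [10], and selecting nodes by a principal eigenvector, as in the heuristics of [6]. Section V also uses a comparison of transition probabilities at two times (Lemma 3). One direction of that comparison is the continuous-time form of Sağlam's inequality [11, Theorem 1.3]. We prove both directions by differentiating an entropy along a random walk bridge, a device from the study of Schrödinger bridges [12]. We claim no priority for that lemma.

## III. System Model and Preliminaries

In this section, we define the model and universal leader sets, and collect the basic properties of the error bound.

### A. System Model

The network is a strongly connected graph on a set $V$ of $n$ nodes, with weights $W_{ij}>0$ on its edges and $W_{ij}=0$ elsewhere. Leaders keep their initial states, and followers obey
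$$\dot x_i=\sum_jW_{ij}(x_j-x_i).$$
Except in Theorem 3, the network is *undirected*, meaning that $W$ is symmetric. We write $\kappa$ for the ratio of the largest edge weight to the smallest, and $S+v$ for $S\cup\{v\}$.

Let $L=\operatorname{diag}(W\mathbf 1)-W$, and let $L_S$ be $L$ with the rows and columns of $S$ deleted. The smallest eigenvalue of $L_S$ is denoted $\lambda(S)$, with $\lambda(V)=\infty$. It is nondecreasing in $S$. Let $Q^S_t$ be $e^{-tL_S}$, extended by zeros to an $n\times n$ matrix, and put
$$h^S_t=Q^S_t\mathbf 1,\qquad F_t(S)=\mathbf 1^Th^S_t .$$
The entry $Q_t^S(i,j)$ is the probability that a random walk with jump rates $W$, started at $i$, is at $j$ at time $t$ and has not visited $S$.

### B. Convergence Error and Universal Leader Sets

Fix $p\in[1,\infty)$. Constants in asymptotic notation may depend on $p$. The convergence error bound of [1] is
$$\hat f_t(S)=\sum_{i,j}Q^S_t(i,j)^p+\sum_ih^S_t(i)^p .$$
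By [1, Theorem 1], the $l^p$ convergence error is at most $\|\mathbf x(0)\|_q\,\hat f_t(S)^{1/p}$, where $1/p+1/q=1$. For $p=1$, equality holds when the leaders start at $-1$ and the followers at $1$. Our results for $p=1$ therefore concern the true worst-case error.

For $1\le k<n$, let $f^*_t=\min_{|S|\le k}\hat f_t(S)$.

**Definition 1.** A set $T$ is *$k$-universal* if $\hat f_t(T)\le f_t^*$ for all $t\ge0$. For $\eta\in(0,1]$, it is *$k$-universal down to $\eta$* if $\hat f_t(T)\le\max\{f^*_t,\eta\}$ for all $t\ge0$.

### C. Properties of the Error Bound

Each of $Q^S_t(i,j)$, $F_t(S)$ and $\hat f_t(S)$ is nonincreasing and supermodular in $S$ [1, Lemma 4 and Theorem 3]. Any such function $f$ satisfies, for $A\subseteq B$ and every $S$,
$$f(B)-f(B\cup S)\le f(A)-f(A\cup S)\le\sum_{v\in S}\big(f(A)-f(A+v)\big).\tag{1}$$
We call $f(A)-f(A+v)$ the *gain* of $v$ at $A$.

**Lemma 1.** *The following hold for all $t\ge0$.*

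*(a) If $A\subseteq B$ and $\delta=h_t^A-h_t^B$, then*
$$\sum_i\delta_i^p\le\hat f_t(A)-\hat f_t(B)\le2p\sum_ih^A_t(i)^{p-1}\delta_i .$$

*(b) We have $F_{2t}(S)=\|h^S_t\|_2^2$. For real $\lambda\le\lambda(S)$, the function $e^{\lambda t}F_t(S)$ is nonincreasing in $t$, and $\hat f_t(S)\le2F_t(S)\le2ne^{-\lambda t}$.*

*(c) The function $\hat f_t(S)$ is nonincreasing in $t$.*

*(d) If $S\ne V$ and $v$ is a largest coordinate of a nonnegative eigenvector of $L_S$ for $\lambda(S)$, then $h^S_t(v)\ge e^{-\lambda(S)t}$.*

The proof appears in the appendix.

## IV. The Size of Universal Leader Sets

In this section, we construct universal sets and then show that their size cannot be improved. Throughout,
$$a=\max\{1,p/2\},\qquad \gamma=\frac a{a+1}=\max\Big\{\frac12,\frac p{p+2}\Big\}.$$

### A. Constructing a Universal Set

The construction has three steps. The first fixes a reference decay rate. The second ensures that no further node has a large gain at any time, measured against that rate. The third adds a margin that offsets the remaining gains of any $k$ nodes.

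> **Algorithm Select-universal-leaders**
>
> **Input:** Seed set $T_0$, threshold $\theta\ge1$, integer $r$.
>
> 1. Set $T\leftarrow T_0$ and $\lambda_0\leftarrow\lambda(T_0)$.
> 2. While some $t\ge0$ and $v$ satisfy $e^{\lambda_0t}\big(F_t(T)-F_t(T+v)\big)\ge\theta$, choose such a pair with the smallest $t$ and add $v$ to $T$. Call the resulting set $T_1$.
> 3. Repeat $r$ times, stopping if $T=V$: add a largest coordinate of a nonnegative eigenvector of $L_T$ for $\lambda(T)$.
>
> **Output:** $T$.

Although Step 2 tests only $F_t$, it controls the gains for every $p$.

**Lemma 2.** *Step 2 adds at most $n/\theta$ nodes. For all $A\supseteq T_1$, $|S|\le k$ and $t\ge0$,*
$$\hat f_t(A)-\hat f_t(A\cup S)\le2pk\,\theta^a e^{-p\lambda_0t}.\tag{2}$$

*Proof.* Gains only decrease as $T$ grows, so the times chosen in Step 2 are nondecreasing. Follow the quantity $e^{\lambda_0t}F_t(T)\in[0,n]$ through this step. By Lemma 1(b), it does not increase when $t$ advances, and it falls by at least $\theta$ with each added node. This proves the first claim.

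Fix $t$ and $v$, and let $x=e^{\lambda_0t}h_t^{T_1}$ and $y=e^{\lambda_0t}h_t^{T_1+v}$, so that $0\le y\le x$. The stopping condition at times $t$ and $2t$, together with Lemma 1(b), gives
$$\sum_i(x_i-y_i)\le\theta,\qquad\sum_ix_i(x_i-y_i)\le\sum_i(x_i^2-y_i^2)\le\theta .$$
Since $y_v=0$, we obtain $x_v^2\le\theta$. The node $v$ was arbitrary, so $\|x\|_\infty\le\sqrt\theta$.

If $p\ge2$, then $x_i^{p-1}\le\theta^{p/2-1}x_i$. If $p\le2$, then $x_i^{p-1}\le(2-p)+(p-1)x_i$ by concavity. In both cases $\sum_ix_i^{p-1}(x_i-y_i)\le\theta^a$. By Lemma 1(a), every gain for $\hat f_t$ at $T_1$ is at most $2p\theta^ae^{-p\lambda_0t}$, and (1) yields (2). ∎

Step 3 may raise the decay rate, in which case its margin eventually becomes negligible compared with (2). The next proof shows that, for an optimal seed, this increase in the rate supplies a margin of its own.

**Theorem 1.** *Every connected undirected network has a $k$-universal set of size at most*
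$$(2^{p+2}p+4)\,k\,(n/k)^\gamma .$$

*Proof.* Let $\theta=(n/k)^{1/(a+1)}$, so that $k\theta^a=n/\theta=k(n/k)^\gamma$. Let $r=\lceil2^{p+1}pk\theta^a\rceil$. Then $k+2r+n/\theta$ is at most the stated size. We may assume that this size is less than $n$, since otherwise $T=V$ suffices.

Choose $T_0$ to maximize $\lambda$ among sets of at most $k+r$ nodes, and run *Select-universal-leaders*. Its output $T$ has at most $k+2r+n/\theta$ nodes. Put $\mu=\lambda(T)$.

Fix $t\ge0$ and a set $S$ with $|S|\le k$, and put $u=\frac12e^{-\lambda_0t}$. By the choice of $r$, the right side of (2) is at most $ru^p$.

*Case 1: $e^{-\mu t}\ge u$.* Suppose that Step 3 adds $v$ to the current set $A$. Lemma 1(d) gives $h_t^A(v)\ge e^{-\lambda(A)t}\ge e^{-\mu t}\ge u$. By Lemma 1(a), this addition lowers $\hat f_t$ by at least $u^p$. Applying (2) to $T_1$, we get
$$\hat f_t(T)\le\hat f_t(T_1)-ru^p\le\hat f_t(T_1\cup S)\le\hat f_t(S).$$

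*Case 2: $e^{-\mu t}<u$.* Let
$$R=\{i:\ h^S_t(i)-h_t^{S\cup T}(i)\ge u\}.$$
We claim that $|R|>r$. Suppose otherwise. Then $|S\cup R|\le k+r$, so $\lambda(S\cup R)\le\lambda_0$ by the choice of $T_0$. Consider the symmetric matrix
$$D=Q_t^{S\cup R}-Q_t^{S\cup R\cup T}.$$
By (1), we have $0\le D\le Q_t^S-Q_t^{S\cup T}$ entrywise. The rows of $D$ indexed by $R$ vanish, and the other rows have sum less than $u$. Hence $\|D\|_2<u$. However, the triangle inequality gives
$$\|D\|_2\ge e^{-\lambda(S\cup R)t}-e^{-\lambda(S\cup R\cup T)t}\ge e^{-\lambda_0t}-e^{-\mu t}>u .$$
This contradiction proves the claim. Lemma 1(a), followed by (2) applied to $T$, now gives
$$\hat f_t(S)\ge\hat f_t(S\cup T)+ru^p\ge\hat f_t(T).\qquad∎$$

The seed in this proof solves a hard optimization problem, so Theorem 1 is an existence result. The algorithms of Section V do not need the seed.

### B. Lower Bounds

The next theorem shows that Theorem 1 is tight, including the change of exponent at $p=2$. The network used in its proof consists of many stars, each of which responds to a leader only during a particular range of times. For $p>2$, the weights are chosen so that a star with $m$ leaves concentrates its error at its hub. It then contributes as much as order $m^{p/2}$ ordinary nodes.

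**Theorem 2.** *Let $2\le k<n$.*

*(a) There is a connected undirected network on $n$ nodes in which every $k$-universal set has size $\Omega(k(n/k)^\gamma)$.*

*(b) There is a connected undirected network on $n$ nodes in which, for every $\eta\in(0,1]$, every set that is $k$-universal down to $\eta$ has size $\Omega(\sqrt{nk})$.*

Without symmetry, no sublinear bound is possible.

**Theorem 3.** *Let $k=2$. For every $C\ge1$ and every integer $m\ge1$, there is a strongly connected directed network on $3m+1$ nodes in which every set $T$ with $|T|<m$ satisfies $\hat f_t(T)>Cf_t^*$ for some $t$.*

Both theorems are proved in the appendix.

## V. Efficient Leader Selection Down to an Error Floor

In this section, we fix $\eta\in(0,1]$ and write $\ell=\ln(8n/\eta)$. We first show that gains vary slowly with time. We then use this fact to cover an interval of horizons, and finally all horizons.

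### A. Stability of Gains in Time

The starting point is the following inequality, which is proved in the appendix.

**Lemma 3.** *If $s,t>0$ and $1/\rho\le s/t\le\rho$, then $Q_s^S(i,j)\ge Q^S_t(i,j)^\rho$ for all $S,i,j$.*

We need a corresponding statement for differences of error bounds. Let $K=p\,8^p$.

**Lemma 4.** *For $\zeta\in(0,1]$, put $\xi=\zeta/(8pn^3)$ and $\beta=1/(4\log_2(1/\xi))$. If $A\subseteq B$, $t>0$ and $|s/t-1|\le\beta$, then*
$$\hat f_t(A)-\hat f_t(B)\le K\big(\hat f_s(A)-\hat f_s(B)\big)+\zeta .$$

*Proof.* Let $\rho=1+4\beta$, so that $\xi^{\rho-1}=1/2$. The matrix $\Delta_t=Q_t^A-Q_t^B$ is symmetric and nonnegative, has row sums at most one, and satisfies
$$\Delta_{t_1+t_2}=\Delta_{t_1}Q^A_{t_2}+Q^B_{t_1}\Delta_{t_2}.$$
With $Z=\Delta_{t/2}Q^A_{t/2}$, this identity gives the entrywise inequalities
$$\Delta_t\le Z+Z^T,\qquad\Delta_s\ge\Delta_{t/2}Q^A_{s-t/2}.$$
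Since $\beta\le1/4$, the ratio $(s-t/2)/(t/2)$ lies in $[1-2\beta,1+2\beta]\subseteq[1/\rho,\rho]$. Lemma 3 and Jensen's inequality imply
$$\Delta_s(i,j)\ge\sum_v\Delta_{t/2}(i,v)\,Q^A_{t/2}(v,j)^\rho\ge Z(i,j)^\rho .$$
By symmetry, $\Delta_s(i,j)\ge Z(j,i)^\rho$ as well. Using $z^\rho\ge(z-\xi)/2$ for $z\ge0$, we obtain
$$\Delta_s(i,j)\ge\big(\Delta_t(i,j)/2\big)^\rho\ge\Delta_t(i,j)/4-\xi/2 .$$
Thus any entry or row sum of $\Delta$ that is at least $4n\xi$ at time $t$ retains at least one eighth of its value at time $s$. Taking $B=V$ shows that the same is true of $Q^A$.

The difference $\hat f_t(A)-\hat f_t(B)$ is a sum of at most $2n^2$ terms $x^p-(x-d)^p$. Here $x\le1$ is an entry or row sum of $Q_t^A$, and $d\le x$ is the corresponding quantity for $\Delta_t$. Each term lies between $x^{p-1}d$ and $px^{p-1}d$. A term with $d\ge4n\xi$ is therefore at most $K$ times its value at time $s$. The remaining terms total at most $2n^2\cdot4pn\xi=\zeta$. ∎

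### B. Selecting Leaders for an Interval of Horizons

A *greedy step at time $t$* adds a node of largest gain for $\hat f_t$, as in *Select-$k$-leaders* of [1]. The following algorithm takes greedy steps while slowly advancing the horizon. It stops early if $T=V$.

> **Algorithm Sweep-leaders**
>
> **Input:** Number $k$, floor $\eta$, horizons $0<t_-\le t_+$.
>
> **Initialization:** $T\leftarrow\emptyset$, $\epsilon\leftarrow\eta/(nK)$, $\zeta\leftarrow\epsilon/2$, and $\beta$ as in Lemma 4.
>
> 1. Take $\lceil k\ln(2n/\epsilon)\rceil$ greedy steps at time $t_-$.
> 2. For $t=t_-,\ (1+\beta)t_-,\ (1+\beta)^2t_-,\dots$, as long as $t\le t_+$, take $\lceil K^2\rceil k+1$ greedy steps at time $t$.
>
> **Output:** $T$.

**Theorem 4.** *In a connected undirected network, Sweep-leaders returns a set $T$ of size $O\big(k\ell\,(1+\ln(t_+/t_-))\big)$ such that $\hat f_s(T)\le\max\{f^*_s,\eta\}$ for all $s\in[t_-,t_+]$.*

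*Proof.* The size bound follows from $1/\beta=O(\ell)$. For the error guarantee, we may assume that $T$ never becomes $V$.

We show by induction that the round at time $t$ begins with a set $A$ satisfying
$$\hat f_t(A)\le f_t^*+\epsilon.\tag{3}$$
By (1), a greedy step multiplies any positive excess over $f_t^*$ by at most $1-1/k$. Since $\hat f_t(\emptyset)\le2n$, Step 1 establishes (3) for the first round.

Suppose that (3) holds. Let $B$ be the set at the end of this round, and let $g$ be the largest gain for $\hat f_t$ at $B$. By supermodularity, every step of the round gained at least $g$. Also $g\ge\hat f_t(B)/n$, because adding a node removes its row's contribution to $\hat f_t$ and increases no other term.

For $|S|\le k$, define
$$X_s=\hat f_s(B)-\hat f_s(B\cup S),\qquad Y_s=\hat f_s(S)-\hat f_s(B\cup S).$$
Then $X_t\le kg$ by (1), while (3) gives
$$Y_t\ge f^*_t-\hat f_t(B)\ge(K^2k+1)g-\epsilon\ge K^2X_t+g-\epsilon .$$
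For $s\in[t,(1+\beta)t]$, Lemma 4 applies with $s$ and $t$ in either order. Since $K\ge8$,
$$X_s\le KX_t+\zeta\le\frac{Y_t+\epsilon-g}K+\zeta\le Y_s+\frac{\zeta+\epsilon-g}K+\zeta\le Y_s+\epsilon-\frac gK .$$
As $S$ was arbitrary, $\hat f_s(B)\le f_s^*+\epsilon-g/K$. Taking $s=(1+\beta)t$ proves (3) for the next round.

If $g\ge K\epsilon$, the same inequality gives $\hat f_s(B)\le f^*_s$ throughout $[t,(1+\beta)t]$. Otherwise, Lemma 1(c) gives $\hat f_s(B)\le\hat f_t(B)\le ng<\eta$ there. These intervals cover $[t_-,t_+]$, and $B\subseteq T$. ∎

### C. Selecting Leaders for All Horizons

It remains to handle very early and very late times. We count matrix exponentials and eigenvector computations as exact operations.

**Theorem 5.** *In a connected undirected network, a set that is $k$-universal down to $\eta$, and has size*
$$O\Big(\min\big\{\,k\ell\ln(n\kappa\ell),\ \ \sqrt{nk}+k\ell\ln\ell\,\big\}\Big),$$
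*can be computed with a number of operations polynomial in $n$, $\ell$ and $\ln\kappa$.*

*Proof.* Rescale time so that the edge weights lie in $[1,\kappa]$. For $A\neq\emptyset$, a unit vector that vanishes on $A$ has an entry of magnitude at least $n^{-1/2}$. The Cauchy–Schwarz inequality along a path from that entry to $A$ shows that $\lambda(A)\ge n^{-2}$. We construct one set for each bound and return the smaller.

*First bound.* Run *Sweep-leaders* with $t_-=1/(pn^2\kappa)$ and $t_+=n^2\ell$. Theorem 4 covers $[t_-,t_+]$. For $t\ge t_+$, Lemma 1(b) gives $\hat f_t(T)\le2ne^{-\ell}\le\eta$.

For $t\le t_-$ and $i\notin S$, we have $h_t^S(i)\ge Q_t^S(i,i)\ge e^{-n\kappa t}$. Since $|T|\ge k+1$,
$$f_t^*\ge2(n-k)e^{-1/n}\ge2(n-k-1)\ge\hat f_0(T)\ge\hat f_t(T).$$

*Second bound.* Form a grid consisting of $0$ and the geometric sequence with ratio $1+1/n$ that starts at $1/(n^2\kappa)$ and stops after passing $n^2\ln n$. It has $O(n\ln(n\kappa))$ points.

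For every $A$, the spectral expansion of $F_t(A)$ gives
$$|\partial_tF_t(A)|\le\min\{\mathbf 1^TL_A\mathbf 1,\ n/t\}\le\min\{n^2\kappa,\ n/t\}.$$
Thus $F_t(A)$ falls by at most one between consecutive grid points. It also falls by at most one after the last point: there it is at most one if $A\neq\emptyset$, and it is constant if $A=\emptyset$.

Run *Select-universal-leaders* with $T_0=\emptyset$, $\theta=\sqrt{n/k}$ and $r=\lceil2^{p+2}pk\theta\rceil$, restricting Step 2 to the grid. Here $\lambda_0=0$. As in Lemma 2, Step 2 adds at most $n/\theta$ nodes, so the output $T$ has size $O(\sqrt{nk})$.

At every time, on or off the grid, each gain for $F_t$ at $T_1$ is at most $\theta+1\le2\theta$. Since $h_t^{T_1}\le\mathbf 1$, Lemma 1(a) and (1) imply
$$\hat f_t(T_1)-\hat f_t(T_1\cup S)\le4pk\theta\le r2^{-p}\qquad\text{for }|S|\le k .$$
If $T=V$, we are done. Otherwise put $\mu=\lambda(T)>0$. Case 1 in the proof of Theorem 1 does not use the optimality of the seed, and it shows that $\hat f_t(T)\le f_t^*$ for $t\le(\ln2)/\mu$. For $t\ge\ell/\mu$, Lemma 1(b) gives $\hat f_t(T)\le\eta$.

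Finally, add to $T$ the output of *Sweep-leaders* for the interval $[(\ln2)/\mu,\ \ell/\mu]$. By Theorem 4, this covers the remaining horizons with $O(k\ell\ln\ell)$ further leaders. ∎

When $\kappa$ and $1/\eta$ are polynomial in $n$, the first bound is $O(k\log^2n)$. By Theorem 2(b), the second bound has the optimal order for unrestricted weights whenever $2\le k\le n/(\ell\ln\ell)^2$.

## VI. Conclusion

We determined how many leaders are needed to remove the time horizon from leader selection in static undirected networks. For $k\ge2$, the worst-case number is $\Theta(k(n/k)^{\max\{1/2,\,p/(p+2)\}})$. Two features account for this cost. The larger exponent for $p>2$ comes from very small errors: above an inverse-polynomial floor, $O(\sqrt{nk}+k\log n\log\log n)$ leaders suffice. The remaining square root comes from widely separated time scales: if the weight ratio is also polynomial, a greedy sweep needs only $O(k\log^2n)$ leaders.

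Three questions remain open. Our lower bounds do not cover $k=1$. We have not shown that the bound of Theorem 1, with no error floor, can be attained in polynomial time. We also do not know whether unweighted graphs have universal sets of size $k\,\mathrm{polylog}(n)$ without a floor.

## Appendix

This appendix contains the proofs of Lemma 1, Theorems 2 and 3, and Lemma 3.

**Proof of Lemma 1.** For (a), apply $(x-y)^p\le x^p-y^p\le px^{p-1}(x-y)$, valid for $0\le y\le x$, to each term of $\hat f_t$. Then use $Q^A_t(i,j)\le h^A_t(i)$.

For (b), symmetry and the semigroup property give $F_{2t}(S)=\|h_t^S\|_2^2$. The spectral theorem gives $F_t(S)=\sum_lc_le^{-\nu_lt}$, where $c_l\ge0$, $\sum_lc_l\le n$ and $\nu_l\ge\lambda(S)$. Also $\hat f_t\le2F_t$, because all entries and row sums of $Q_t^S$ lie in $[0,1]$.

For (c), the matrix $Q^S_s$ is doubly substochastic, so it is a contraction in $l^p$. Apply it to $h_t^S$ and to each column of $Q_t^S$.

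For (d), a nonnegative eigenvector $\phi$ exists by the Perron–Frobenius theorem. Normalize it so that $\phi\le\mathbf 1$ and $\phi_v=1$. Then $h_t^S\ge Q_t^S\phi=e^{-\lambda(S)t}\phi$. ∎

**Proof of Theorem 2.** Set $\alpha=a$ for part (a) and $\alpha=1$ for part (b). In both parts we prove the lower bound $\Omega(k(n/k)^{\alpha/(\alpha+1)})$.

Let $x=(n-1)/(k-1)\ge n/k$. Since $\hat f_0(A)=2(n-|A|)$, time zero already forces $|T|\ge k$. We may therefore assume that $x\ge4$. Put
$$m=\lfloor x^{1/(\alpha+1)}\rfloor,\qquad J=\lfloor x/(m+1)\rfloor,\qquad y=x^{\alpha/(\alpha+1)} .$$
Then $J\ge y/4$ and $m^\alpha\ge2^{-\alpha}y$. Let $\sigma=1$ if $\alpha=1$, and let $\sigma=\sqrt m$ if $\alpha=p/2>1$.

*The network.* There is a root $o$, and there are $J$ groups of $k-1$ stars each. A star has a hub, indexed $0$, and $m$ leaves. Define a symmetric matrix $M$ on a star by
$$z^TMz=\sum_{l=1}^m(z_0-\sigma z_l)^2 .$$
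This matrix is positive semidefinite, and its kernel is spanned by $\phi=(\sigma,1,\dots,1)^T$. As $\phi$ has full support, every proper principal submatrix of $M$ is positive definite. The off-diagonal entries of $M$ are nonpositive, and its row sums are at least $-\Lambda$, where $\Lambda=m(\sigma-1)$.

For $0<\varepsilon<1$, let $L_{\{o\}}$ be block diagonal, with the block
$$\Lambda I+\varepsilon^{2i-1}M+\varepsilon^{2i+1}I$$
for each star of group $i$. The root and stars use at most $n$ nodes, and each leftover node receives the scalar block $\Lambda+1$. All row sums are positive. Taking them as the weights of the edges to $o$ defines a connected undirected network.

*The limiting errors.* Let $t_j=\varepsilon^{-2j}$, and let $A$ contain $o$. On the followers in a star of group $i$, the matrix $e^{\Lambda t_j}Q^A_{t_j}$ equals
$$\exp\big(-\varepsilon^{2(i-j)-1}M'-\varepsilon^{2(i-j)+1}I\big),$$
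where $M'$ is the corresponding principal submatrix of $M$.

As $\varepsilon\to0$, this matrix tends to $I$ if $i>j$ and to $0$ if $i<j$. If $i=j$, it tends to $\Pi=\phi\phi^T/\|\phi\|_2^2$ when the star has no leader, and to $0$ otherwise. The contribution of the leftover nodes also vanishes. Hence
$$e^{p\Lambda t_j}\hat f_{t_j}(A)\longrightarrow2N_j(A)+\omega B_j(A).\tag{4}$$
Here $N_j(A)$ counts the followers in groups $i>j$, $B_j(A)$ counts the leaderless stars of group $j$, and
$$\omega=\sum_{u,v}\Pi_{uv}^p+\sum_u(\Pi\mathbf 1)_u^p .$$
If $\alpha=1$, then $\Pi\mathbf 1=\mathbf 1$ and $\omega\ge m+1$. Otherwise $(\Pi\mathbf 1)_0=(1+\sqrt m)/2$. In both cases $\omega\ge2^{-p}m^\alpha$.

*Small sets fail.* Suppose that
$$|T|\le(k-1)\min\{J/2,\ \omega/8\}.\tag{5}$$
Some group $j$ contains at most $(k-1)/2$ nodes of $T$, so $B_j(T+o)\ge(k-1)/2$. Let $S_j$ consist of $o$ and the $k-1$ hubs of this group. The limit (4) for $T+o$ exceeds the limit for $S_j$ by at least
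$$\omega(k-1)/2-2|T|\ge\omega(k-1)/4>0 .$$
For small $\varepsilon$, it follows that $\hat f_{t_j}(T)\ge\hat f_{t_j}(T+o)>f^*_{t_j}$. When $\alpha=1$, we also have $\Lambda=0$, and the limit for $T+o$ is at least $\omega\ge2$. In that case $\hat f_{t_j}(T)>1\ge\eta$ as well.

There are finitely many sets $T$, so one value of $\varepsilon$ works for all of them. The right side of (5) is $\Omega(ky)$, which completes the proof. ∎

**Proof of Theorem 3.** The nodes are a root $o$, two sets $X$ and $Y$ of $m$ nodes each, and relays $v_1,\dots,v_m$. Let $N\ge2$, $t_j=N^{2j}$ and $\Lambda=m+1$. For all $x\in X$ and $y\in Y$, put $W_{xv_j}=N^{-j}$ and $W_{v_jy}=1$.

Add edges into $o$ so that the total outgoing weight is $\Lambda$ at each node of $X\cup Y$, and is $\Lambda+1/t_j$ at $v_j$. Add unit edges from $o$ to all other nodes. The network is strongly connected.

Let $A$ contain $o$, and put $Z=e^{\Lambda t}Q_t^A$. A walk that avoids $o$ can move only from $X$ to a relay, and from a relay to $Y$. For $x\in X\setminus A$ and $y\in Y\setminus A$, integrating over the time spent at the relay gives
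$$Z(x,y)=\sum_{i:\,v_i\notin A}N^{-i}\int_0^t(t-s)e^{-s/t_i}\,ds .$$
All other entries of $Z$ are at most $\max\{1,t\}$.

At $t=t_j$, the term with $i=j$ equals $N^{3j}/e$. A term with $i<j$ is at most $N^{-i}t_it_j\le N^{3j-1}$, and a term with $i>j$ is at most $N^{-i}t_j^2\le N^{3j-1}$. For $A=\{o,v_j\}$, every entry of $Z$ is thus at most $mN^{3j-1}$, so
$$e^{p\Lambda t_j}f^*_{t_j}\le2n\,(nmN^{3j-1})^p .$$
A set $T$ with $|T|<m$ omits some $x\in X$, some $y\in Y$ and some $v_j$. For this $j$,
$$e^{p\Lambda t_j}\hat f_{t_j}(T)\ge e^{p\Lambda t_j}\hat f_{t_j}(T+o)\ge(N^{3j}/e)^p .$$
The ratio of these bounds exceeds $C$ for large $N$, uniformly in $T$. ∎

**Proof of Lemma 3.** Both sides vanish unless $i$ and $j$ lie in the same component of the graph with $S$ removed. Let $H$ be the restriction of $L_S$ to that component, and let $q(t)=Q^S_t(i,j)\in(0,1]$. We first prove that
$$t\,|q'(t)|\le q(t)\ln\big(1/q(t)\big).\tag{6}$$

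Fix $t>0$. For $0<\tau<t$, the vectors $u=e^{-\tau H}e_i$ and $w=e^{-(t-\tau)H}e_j$ are positive, and $u^THw=-q'(t)$. Define
$$\Psi(\tau)=\sum_xu_xw_x\ln(w_x/u_x).$$
This function extends continuously to $[0,t]$, with $\Psi(0)=q(t)\ln q(t)$ and $\Psi(t)=-q(t)\ln q(t)$.

Write $b_{xy}=u_yw_x$. Then $\frac d{d\tau}(u_xw_x)=\sum_yW_{xy}(b_{xy}-b_{yx})$. Differentiating $\Psi$ and grouping terms by unordered edges gives
$$\Psi'(\tau)=-2q'(t)+\sum_{\{x,y\}}W_{xy}(b_{xy}-b_{yx})\ln\frac{b_{xy}}{b_{yx}} .$$
For $b,c>0$, we have $(b-c)\ln(b/c)\ge4(\sqrt b-\sqrt c)^2$. The sum is therefore at least $4\Sigma$, where
$$\Sigma=\sum_{\{x,y\}}W_{xy}\big(\sqrt{b_{xy}}-\sqrt{b_{yx}}\big)^2\ge0 .$$
With $z_x=\sqrt{u_xw_x}$, expanding the squares shows that $\Sigma=z^THz-u^THw$. Since $H$ is positive semidefinite, $\Sigma\ge q'(t)$. Consequently,
$$\Psi'(\tau)\ge-2q'(t)+4\max\{q'(t),0\}=2|q'(t)|,$$
and integrating over $[0,t]$ proves (6).

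Let $\psi=\ln(1/q)\ge0$. By (6), $\psi(t)/t$ is nonincreasing and $t\psi(t)$ is nondecreasing. Hence $\psi(s)\le\max\{s/t,\,t/s\}\,\psi(t)\le\rho\,\psi(t)$, which is the claim. ∎
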